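\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\xp}{x^{\mathrm{priv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Optimal Rates of Differentially Private\\ Nonconvex Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how close to stationarity a differentially private (DP) algorithm can get in a smooth finite-sum minimax problem that is nonconvex in the primal variable. For strongly concave inner problems, the known bounds are $\tilde O(d^{1/3}/(n\epsilon)^{2/3})$ and $\Omega(\sqrt d/(n\epsilon))$, with the condition number $\kappa$ suppressed. We show that the optimal rate is $\tilde\Theta(\kappa\sqrt d/(n\epsilon))$ whenever $\kappa\ge d^{1/3}$. In this range, nonconvexity costs only logarithmic factors in the worst case. For smaller $\kappa$, our bounds differ by a factor $\tilde O(d^{1/6}/\sqrt\kappa)$. We also determine the rate under pure DP for every $\kappa\ge2$, which is $\tilde\Theta(\kappa d/(n\epsilon))$. For merely concave or nonconcave inner problems, the optimal rate for the gradient of the Moreau envelope is $\tilde\Theta(\sqrt{d/(n\epsilon)})$. The lower bounds hold for all algorithms. The upper bounds use computation exponential in $d$.
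\end{abstract}

\section{Introduction}
Generative adversarial networks, AUC maximization and temporal difference learning are trained by solving $\min_x\max_y\hat L(x,y;D)$, often on sensitive records. When $x$ parametrizes a neural network, the primal function $\Phi=\max_y\hat L(\cdot,y;D)$ is nonconvex. The basic question is then how small $\|\nabla\Phi\|$ can be made under differential privacy.

Zhang et al.~\cite{source} studied this question for nonconvex-strongly-concave (NC-SC) losses. They report an upper bound $\tilde O(d^{1/3}/(n\epsilon)^{2/3})$ and a lower bound $\Omega(\sqrt d/(n\epsilon))$. These have different exponents of $n$, and neither identifies the role of the condition number $\kappa$. A gap also persists in private nonconvex minimization~\cite{arora,luw}, so it may seem that no optimal minimax rate is within reach.

We show that for most condition numbers it is. The reason is that the nonconvex part of the problem is less sensitive to the data than the convex part, by a factor $\sqrt\kappa$. With the other problem constants normalized and all rates capped at one, our results are the following.
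\begin{enumerate}
\item We give an $(\epsilon,\delta)$-DP algorithm for NC-SC problems, and a lower bound for all such algorithms, showing that the optimal value of $\E\|\nabla\Phi(\xp)\|$ lies between
\[
\Omega\Big(\frac{\kappa\sqrt d}{n\epsilon}\Big)
\quad\text{and}\quad
\tilde O\Big(\frac{\kappa\sqrt d+\sqrt\kappa\,d^{2/3}}{n\epsilon}\Big).
\]
These match for every sample size once $\kappa\ge d^{1/3}$. When $\kappa$ exceeds the primal dimension, the upper bound can be made independent of the dual dimension.
\item Under pure DP, the optimal rate is $\tilde\Theta(\kappa d/(n\epsilon))$ for every $\kappa\ge2$.
\item Without strong concavity, the optimal rate for the gradient of the Moreau envelope is $\tilde\Theta(\sqrt{d/(n\epsilon)})$, under both pure and approximate DP. This holds for concave losses on unrestricted compact convex dual sets, and for nonconcave losses on the unit ball.
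\end{enumerate}
We do not close the gap under approximate DP when $\kappa<d^{1/3}$. The case of constant $\kappa$ contains the open minimization problem of~\cite{luw}.

\section{Related Work}
\paragraph{DP Minimax Optimization.}
Optimal rates are known for convex-concave losses~\cite{yang,byoa,bgm}. For NC-SC losses, the closest work is~\cite{source}. Xu et al.~\cite{xu} extend its exponent $2/3$ to second-order stationary points. To our knowledge, matching upper and lower bounds were not previously known for the general NC-SC class.

\paragraph{Nonconvex Optimization.}
For private minimization, the exponent $2/3$ is due to~\cite{arora,tran}. Lowy, Ullman and Wright~\cite{luw} obtained $\tilde O(d^{2/3}/(n\epsilon))$ when a near-minimizer lies in a known bounded set, by warm-starting with the exponential mechanism.

Our algorithm borrows that warm start and the private gradient differences of~\cite{arora}. It also uses output perturbation for saddle points~\cite{byoa}, recursive regularization~\cite{az,arora}, the Moreau envelope~\cite{dd}, propose-test-release~\cite{dl} and Lipschitz extension of scores~\cite{knrs}. What we add is a way to follow a moving saddle point privately, at a cost governed by the length of its path, and the separation of the $\sqrt\kappa$ and $\kappa$ sensitivities that makes the rate tight. Our lower bounds reduce to mean estimation~\cite{bst} and to reconstruction in the style of~\cite{dn}.

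\section{Preliminaries}
\subsection{Differential Privacy}
\begin{definition}
Datasets $D,D'\in\mathcal Z^n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors and all events $E$. It is $\epsilon$-DP, or pure DP, if $\delta=0$.
\end{definition}
Throughout, $0<\epsilon\le1$ and $\delta\le1/2$. We use three standard facts. The privacy statements in the first two hold for each fixed pair $D,D'$ that satisfies the sensitivity bounds.

\begin{lemma}[Exponential mechanism~\cite{mt}]\label{em}
Let $\mathcal N$ be finite, and suppose $|S_D(x)-S_{D'}(x)|\le B$ for $x\in\mathcal N$. Sampling $x$ with probability proportional to $\exp(-\epsilon S_D(x)/(2B))$ is $\epsilon$-DP. With probability at least $1-\beta$, the sample satisfies $S_D(x)\le\min_{\mathcal N}S_D+(2B/\epsilon)\log(|\mathcal N|/\beta)$.
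\end{lemma}

\begin{lemma}[Gaussian composition~\cite{bs}]\label{gauss}
Release adaptively chosen vectors with Euclidean sensitivities $B_i$, adding noise $N(0,\sigma_i^2I)$ to the $i$th. If $\sum_iB_i^2/(2\sigma_i^2)\le\rho$, the transcript is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
\end{lemma}

\begin{lemma}[{\cite[Lemma 5.1]{bst}}]\label{mean}
Let $\delta=o(1/n)$. For every $(\epsilon,\delta)$-DP estimator, there are $n$ unit vectors in $\R^k$ whose mean it misses by $\Omega(\min\{1,\sqrt k/(n\epsilon)\})$ with probability at least $1/3$. If $\delta=0$, then $\sqrt k$ can be replaced by $k$.
\end{lemma}

\subsection{Minimax Optimization}
Let $\Y\subset\R^{d_2}$ be compact and convex, with more than one point. Put $\W=\R^{d_1}\times\Y$ and $d=\max\{d_1,d_2\}$, and define
\[
\hat L_D(x,y)=\frac1n\sum_{i=1}^nf(x,y;z_i),\qquad
\Phi_D(x)=\max_{y\in\Y}\hat L_D(x,y).
\]
We drop the subscript $D$ when it is clear.

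\begin{assumption}\label{a1}
For every $z$, the gradient of $f(\cdot,\cdot;z)$ on $\W$ has norm at most $G$ and is $\ell$-Lipschitz. The input satisfies $\Phi_D(0)-\inf\Phi_D\le\Delta$.
\end{assumption}
\begin{assumption}\label{a2}
For the input $D$ and every $x$, the function $\hat L_D(x,\cdot)$ is $\mu$-strongly concave. We write $\kappa=\ell/\mu$.
\end{assumption}
\begin{assumption}\label{a3}
$|f(w;z)-f(w;z')|\le M$ for all $w\in\W$ and all $z,z'$.
\end{assumption}

Smoothness is imposed on each record, as in~\cite{arora,luw}. Individual losses need not be concave. Assumption~\ref{a3} takes the place of the bound on the loss in~\cite{source}; it holds for any bounded loss plus a data-independent term. The conditions on the input $D$ are used only for utility, and privacy holds on all datasets. The notation $\tilde O$ hides polylogarithmic factors in $n,d,\kappa,1/\epsilon,1+\ell(\Delta+M)/G^2$ and, for approximate DP, $1/\delta$.

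\begin{lemma}[\cite{ljj}]\label{smooth}
Under Assumptions~\ref{a1} and~\ref{a2}, $\Phi$ is $2\kappa\ell$-smooth and $\nabla\Phi(x)=\nabla_x\hat L(x,y^*(x))$, where $y^*(x)$ is the inner maximizer.
\end{lemma}

Under Assumption~\ref{a1} alone, $\Phi$ is $G$-Lipschitz and $\Phi+\frac\ell2\|\cdot\|^2$ is convex. Its Moreau envelope is
\[
\Psi(c)=\min_x\{\Phi(x)+\ell\|x-c\|^2\}.
\]
If $p(c)$ denotes the minimizer, then $\nabla\Psi(c)=2\ell(c-p(c))$, and this vector is a subgradient of $\Phi$ at $p(c)$~\cite{dd}. Hence $\|\nabla\Psi\|\le G$. This is the usual measure of stationarity when $\Phi$ is nonsmooth. Using $p(c)$ as a candidate in the definition of $\Psi(c')$ gives
\begin{equation}\label{descent}
\Psi(c')\le\Psi(c)+\ip{\nabla\Psi(c)}{c'-c}+\ell\|c'-c\|^2.
\end{equation}

\section{A Preliminary Exploration}
\subsection{Upper Bounds via the Exponential Mechanism}
Let $a=G/n$. Let $\mathcal N$ be a $G/(\ell n^2)$-net of the centered ball of radius $\Delta/a$ in $\R^{d_1}$, chosen so that $|\mathcal N|\le(1+2n^3\ell\Delta/G^2)^{d_1}$. We call \textsc{WarmStart} the exponential mechanism on $\mathcal N$ with budget $\epsilon/3$ and score $\Phi_D(x)+a\|x\|$. Under Assumption~\ref{a3}, this score has sensitivity $M/n$. Set
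\[
\Gamma=\frac{2G^2}{\ell n^2}+\frac{6M}{n\epsilon}\log(n|\mathcal N|).
\]

\begin{theorem}\label{pure}
Suppose Assumption~\ref{a1} holds.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a3}, with no concavity, \textsc{WarmStart} is $\epsilon$-DP and satisfies
\[
\E\|\nabla\Psi(\xp)\|=\tilde O\Big(\sqrt{\frac{\ell Md_1}{n\epsilon}}+\frac Gn\Big).
\]
\item[(b)] There is an $\epsilon$-DP algorithm that, under Assumption~\ref{a2}, satisfies $\E\|\nabla\Phi(\xp)\|=\tilde O(\kappa Gd_1/(n\epsilon))$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}
Write $d_0=\min\{d_1,d_2\}$. All instances below satisfy Assumptions~\ref{a1} and~\ref{a3} with $M=\Delta=G^2/\ell$.

\begin{theorem}\label{lowsc}
Let $\kappa\ge2$ and $\delta=o(1/n)$. There is a loss satisfying Assumption~\ref{a2} on all datasets such that every $(\epsilon,\delta)$-DP algorithm has, on some dataset,
\[
\E\|\nabla\Phi(\xp)\|=\Omega\Big(G\min\Big\{1,\frac{\kappa\sqrt{d_0}}{n\epsilon}\Big\}\Big).
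\]
If $\delta=0$, then $\sqrt{d_0}$ can be replaced by $d_0$.
\end{theorem}

\begin{theorem}\label{lowc}
Let $\delta\le\epsilon/100$. There is a loss that is affine in $y$, with $\Y$ a cube, such that every $(\epsilon,\delta)$-DP algorithm has, on some dataset,
\[
\E\|\nabla\Psi(\xp)\|=\Omega\Big(G\min\Big\{1,\sqrt{\frac{d_0}{n\epsilon}}\Big\}\Big).
\]
The same bound holds for a nonconcave loss with $\Y$ a ball of radius $G/\ell$.
\end{theorem}

Thus both parts of Theorem~\ref{pure} are optimal when $d_2\ge d_1$ and $M=G^2/\ell$. The cube in Theorem~\ref{lowc} has diameter up to $2\sqrt{d_0}\,G/\ell$, so the theorem makes no claim about concave losses on dual sets of constant diameter.

\section{Optimal Rate via Private Saddle Tracking}
It remains to attain the $\sqrt d$ dependence of Theorem~\ref{lowsc} under approximate DP.

\paragraph{Main Idea:}
One record can move $\nabla\Phi$ by about $\kappa G/n$, but it moves $\nabla\Psi$ by only $O(\sqrt\kappa G/n)$. We therefore carry out the entire nonconvex search on $\Psi$. The factor $\kappa$ is paid afterwards, in a few convex problems.

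To evaluate $\nabla\Psi(c)$, we need the saddle point of $\hat L(x,y)+\ell\|x-c\|^2$. Releasing it afresh at every step would be too expensive. Instead, we maintain a private estimate of $\nabla\hat L$ at the previous saddle point and use it as the linear term of the next subproblem. The data then enter that subproblem only through gradient differences over a short distance. The total privacy cost is governed by the length of the path, which the warm start keeps small.

\paragraph{Algorithm Layout:}
Let $\nu=\mu/2$, and define the concavity modulus
\[
m(D)=\inf_{x,\ y\ne y'}\frac{-\ip{\nabla_y\hat L_D(x,y)-\nabla_y\hat L_D(x,y')}{y-y'}}{\|y-y'\|^2}.
\]
Call $D$ \emph{regular} if $m(D)\ge\nu$. For $w=(x,y)$, put
\begin{gather*}
\|w\|_\star^2=\ell\|x\|^2+\nu\|y\|^2,\qquad
V_D(w)=(\nabla_x\hat L_D(w),-\nabla_y\hat L_D(w)),\\
A_{D,c}(w)=V_D(w)+(2\ell(x-c),0).
\end{gather*}
Let $\mathrm{VI}(A,C)$ be the point $w\in C$ with $\ip{A(w)}{w'-w}\ge0$ for all $w'\in C$, and let $w_D(c)=\mathrm{VI}(A_{D,c},\W)$. Lemma~\ref{stab} below shows that these are well defined for regular $D$. Projections $\Pi$ are taken in $\|\cdot\|_\star$. We write $N_\star(\sigma)$ for centered Gaussian noise with variance $\sigma^2/\ell$ in each $x$-coordinate and $\sigma^2/\nu$ in each $y$-coordinate.

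The parameters are all independent of the data:
\begin{gather*}
s=\frac{15\sqrt{\log(e/\delta)}}{\epsilon},\qquad
\bar T=\Big\lceil\frac{n^2\ell\Gamma}{G^2}\Big\rceil+1,\qquad
\tau=\frac sn\Big(\sqrt{2d}+\sqrt{2\log(n(2\bar T+1))}\Big),\\
\alpha=240\sqrt\kappa\max\{G\tau,(G\ell\Gamma\tau^2)^{1/3}\},\qquad
\eta=\frac\alpha{4\ell},\qquad
\theta=\frac\alpha{8\sqrt\ell},\qquad
T=\Big\lceil\frac{16\ell\Gamma}{\alpha^2}\Big\rceil+1,\\
h=\min\Big\{2G,\frac{5\ell\theta}{\sqrt\nu}\Big\},\qquad
q=\Big\lceil\frac{2G}h\Big\rceil,\qquad
\sigma_1=\frac{2Gs\sqrt{\lceil T/q\rceil}}n,\qquad
\sigma_2=\frac{2hs\sqrt T}n.
\end{gather*}

\begin{algorithm}[ht]
\caption{Private Saddle Tracking}\label{alg}
\begin{algorithmic}[1]
\STATE If $n\epsilon<48\kappa\log(n/\delta)$, return $0$.
\STATE If $m(D)+\mathrm{Lap}(6\ell/(n\epsilon))<7\mu/8$, or if $D$ is not regular, return $0$.
\STATE $c_0=\textsc{WarmStart}(D)$ and $w_0=\Pi_{\W}\big(w_D(c_0)+N_\star(2Gs/(n\sqrt\nu))\big)$.
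\FOR{$t=0,\dots,T-1$}
\STATE Write $w_t=(x_t,y_t)$ and $v_t=2\ell(c_t-x_t)$. If $\|v_t\|\le\alpha$, return $\textsc{Polish}(c_t)$.
\STATE $c_{t+1}=c_t-\eta v_t/\|v_t\|$ and $C_t=\{w\in\W:\|w-w_t\|_\star\le5\theta\}$.
\STATE If $q$ divides $t$, set $g_t=V_D(w_t)+N(0,\sigma_1^2I)$.
\STATE Otherwise, set $g_t=g_{t-1}+V_D(w_t)-V_D(w_{t-1})+N(0,\sigma_2^2I)$.
\STATE $\tilde w_{t+1}=\mathrm{VI}\big(A_{D,c_{t+1}}+g_t-V_D(w_t),\,C_t\big)$.
\STATE $w_{t+1}=\Pi_{C_t}\big(\tilde w_{t+1}+N_\star(\sigma_2/\sqrt\nu)\big)$.
\ENDFOR
\RETURN $0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Polish}$(u_0)$}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,J$, where $J=\lceil\log_4\kappa\rceil$}
\STATE $\ell_j=4^j\ell$ and $p_j=\arg\min_x\{\Phi_D(x)+\ell_j\|x-u_j\|^2\}$.
\STATE $u_{j+1}=p_j+\xi_j$, where $\xi_j\sim N\big(0,\frac{4G^2s^2(J+1)}{n^2\ell_j\nu}I_{d_1}\big)$.
\ENDFOR
\RETURN $u_{J+1}$.
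\end{algorithmic}
\end{algorithm}

\textsc{Polish} uses several rounds because perturbing $p_0$ only once would give an error bound proportional to $\kappa^{3/2}$.

We also consider a \emph{selection variant}. After steps 1 and 2 of Algorithm~\ref{alg}, it draws $c\in\mathcal N$ by the exponential mechanism with score $\|\nabla\Psi_D(c)\|$, sensitivity $4\sqrt{2\kappa}\,G/n$ and budget $\epsilon/3$. It returns $\textsc{Polish}(c)$.

\begin{theorem}\label{privacy}
For $\delta>0$, Algorithm~\ref{alg} and its selection variant are $(\epsilon,\delta)$-DP on all datasets. This uses only the per-record bounds in Assumption~\ref{a1} and, for Algorithm~\ref{alg}, Assumption~\ref{a3}.
\end{theorem}

\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg} satisfies
\[
\E\|\nabla\Phi(\xp)\|=\tilde O\Big(\frac{\kappa G\sqrt d+\sqrt\kappa\,(G\ell M)^{1/3}d^{2/3}}{n\epsilon}\Big).
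\]
Under Assumptions~\ref{a1} and~\ref{a2} alone, the selection variant has error $\tilde O\big(G(\kappa\sqrt{d_1}+\sqrt\kappa\,d_1)/(n\epsilon)\big)$, with no dependence on $d_2$.
\end{theorem}

Since $\|\nabla\Phi\|\le G$, comparison with Theorem~\ref{lowsc} gives our main result.

\begin{corollary}\label{cor}
Let $\kappa\ge2$, $\Delta\ge G^2/\ell$ and $0<\delta=o(1/n)$. The optimal worst-case value of $\E\|\nabla\Phi(\xp)\|$ over all $(\epsilon,\delta)$-DP algorithms is
\[
\tilde\Theta\Big(G\min\Big\{1,\frac{\kappa\sqrt{d_1}}{n\epsilon}\Big\}\Big)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $d_1=d_2=d$, $M=G^2/\ell$ and $\kappa\ge d^{1/3}$;
\item[(b)] $d_2\ge d_1$ and $\kappa\ge d_1$, without Assumption~\ref{a3}.
\end{enumerate}
\end{corollary}

\begin{remark}
The condition on $\kappa$ is often automatic. Suppose $\Y$ has interior and each record's dual Hessian has rank one, as in temporal difference learning. The averaged Hessian then has trace at most $\ell$ in absolute value. Hence $\mu\le\ell/d_2$, that is, $\kappa\ge d_2$.
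\end{remark}

\section{Conclusions}
We determined, up to logarithms, the optimal private rate for NC-SC minimax optimization when $\kappa\ge d^{1/3}$. We also determined the rates under pure DP and without strong concavity. Under approximate DP, a factor $d^{1/6}/\sqrt\kappa$ remains for better-conditioned problems. Our algorithms search a net of exponential size, and we do not claim that their rates are attainable in polynomial time.

\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{pure}}
\begin{lemma}\label{warm}
Under Assumption~\ref{a1}, call $c$ a \emph{$\gamma$-start} if
\begin{equation}\label{start}
\Phi(x)\ge\Phi(c)-\gamma-a\|x-c\|\qquad\text{for all }x.
\end{equation}
Then:
\begin{enumerate}
\item[(i)] There is a $0$-start $x^\circ$ with $\|x^\circ\|\le\Delta/a$, and $\mathcal N$ contains a $2G^2/(\ell n^2)$-start.
\item[(ii)] Under Assumption~\ref{a3}, \textsc{WarmStart} returns a $\Gamma$-start with probability at least $1-1/n$.
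\item[(iii)] Every $\gamma$-start satisfies $\|\nabla\Psi(c)\|\le2\sqrt{\ell\gamma}+2a$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $S=\Phi+a\|\cdot\|$ is coercive and $2G$-Lipschitz. By the triangle inequality, any $c$ with $S(c)\le\min S+\gamma$ is a $\gamma$-start. A minimizer $x^\circ$ satisfies $a\|x^\circ\|\le\Phi(0)-\Phi(x^\circ)\le\Delta$. Rounding it to $\mathcal N$ proves (i), and Lemma~\ref{em} gives (ii).

For (iii), let $r=\|c-p(c)\|$. Then $\ell r^2\le\Phi(c)-\Phi(p(c))\le\gamma+ar$, so $r\le\sqrt{\gamma/\ell}+a/\ell$.
\end{proof}

Part (a) follows from (ii) and (iii). The failure event contributes at most $G/n$ to the expectation.

For (b), let $\mathcal G$ be the set of datasets satisfying Assumption~\ref{a2}, and let $\mathrm{dist}$ denote Hamming distance. Suppose $D,D'\in\mathcal G$ have distance $k$. Their empirical gradients differ by at most $2kG/n$ everywhere. Adding the two inner optimality conditions and using strong concavity gives $\|y_D^*(x)-y_{D'}^*(x)\|\le2kG/(n\mu)$. By Lemma~\ref{smooth},
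\[
\|\nabla\Phi_D(x)-\nabla\Phi_{D'}(x)\|\le4\kappa Gk/n.
\]
Consequently, the score
\[
S_D(x)=\inf_{D'\in\mathcal G}\Big\{\|\nabla\Phi_{D'}(x)\|+\frac{4\kappa G}n\,\mathrm{dist}(D,D')\Big\}
\]
equals $\|\nabla\Phi_D(x)\|$ on $\mathcal G$ and has sensitivity $4\kappa G/n$ on all datasets.

By \eqref{start}, $\|\nabla\Phi(x^\circ)\|\le a$. The nearest net point therefore has score at most $a+2\kappa G/n^2$. Apply Lemma~\ref{em} with $\beta=1/n$. \qed

\subsection{Proof of Theorem~\ref{lowsc}}
In both lower bounds we may take $G=\ell=1$, because the general case follows by using $\frac{G^2}\ell f(\ell x/G,\ell y/G;z)$. We work in $\R^k\times\R^k$ with $k\le d_0$. Extra primal coordinates are ignored, and extra dual coordinates are fixed to zero.

Let $\chi(x)=\varphi(\|x\|)x$, where $\varphi$ is a fixed smooth function equal to $1$ on $[0,3]$ and $0$ on $[4,\infty)$. An absolute constant $K\ge4$ bounds $\|\chi\|$ and the operator norms of its first two derivatives. Let $\psi$ be the convex radial function with
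\[
\psi(0)=0,\qquad\nabla\psi(x)=\min\{1,(\|x\|-1)_+\}\,x/\|x\|.
\]
It is nonnegative, $1$-Lipschitz and $1$-smooth. Both constructions have the form
\begin{equation}\label{hard}
f(x,y;z)=\tfrac18\psi(x)+\ip y{b\chi(x)-z}-\tfrac\mu2\|y\|^2.
\end{equation}

Here take $k=d_0$, $\mu=1/\kappa$, $b=1/(16K)$, $\|z\|\le b$ and $\Y=\{y:\|y\|\le1/4\}$. Each partial gradient has norm at most $1/4$. The smoothness constant is at most $\frac18+\frac1{64}+\frac1{16}+\frac12<1$. Also $M\le1$, $\Phi\ge0$ and $\Phi(0)\le1$, so all the assumptions hold.

Let $x^*=\frac1n\sum_iz_i/b$, which lies in the unit ball. For $\|x\|\ge2$, we have $\|\nabla\Phi(x)\|\ge\frac18-\frac1{64}$. For $\|x\|<2$,
\[
\nabla\Phi(x)=\tfrac18\nabla\psi(x)+by^*(x),
\]
where $y^*(x)$ points along $x-x^*$ and has norm $\min\{1/4,\kappa b\|x-x^*\|\}$. Since $x^*$ minimizes the convex function $\psi$, we have $\ip{\nabla\psi(x)}{x-x^*}\ge0$. Thus, for every $x$,
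\[
\|\nabla\Phi(x)\|\ge b\min\{1/4,\kappa b\|x-x^*\|\}.
\]
The output $\xp$ is a private estimator of the mean of the vectors $z_i/b$. Lemma~\ref{mean} now proves both claims. \qed

\subsection{Proof of Theorem~\ref{lowc}}
Fix an absolute constant $0<\zeta\le(16K)^{-2}$, and put
\[
r=\min\{n,\lceil1/\epsilon\rceil\},\qquad
k=\min\{d_0,\lfloor n/r\rfloor\},\qquad
\gamma=\sqrt{\zeta rk/n},\qquad b=\gamma/\sqrt k.
\]
Then $\gamma K\le1/16$ and $\gamma^2\ge\frac\zeta2\min\{1,d_0/(n\epsilon)\}$.

Use \eqref{hard} with $\mu=0$, $\Y=[-1,1]^k$ and $z\in\{0,\pm\zeta e_1,\dots,\pm\zeta e_k\}$. Since $b\|y\|\le\gamma$ and $|\ip yz|\le\zeta$, Assumptions~\ref{a1} and~\ref{a3} hold with all constants equal to one.

Draw $u$ uniformly from $\{\pm1\}^k$. Let the dataset contain $r$ copies of $\zeta u_je_j$ for each $j$, padded with zeros. Its mean is $b^2u$, so
\[
\Phi(x)=\tfrac18\psi(x)+b\|\chi(x)-bu\|_1.
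\]

\emph{Stationarity reveals $u$.}
Suppose $\omega:=\|\nabla\Psi(x)\|\le\gamma/20$, and let $p=p(x)$. Then $\|x-p\|=\omega/2$, and every directional derivative of $\Phi$ at $p$ along a unit vector is at least $-\omega$.

The second term of $\Phi$ is $\gamma K$-Lipschitz. If $\|p\|\ge2$, moving toward the origin would decrease $\Phi$ at rate at least $1/16>\omega$. Hence $\|p\|<2$, and $\chi$ is the identity near $p$.

We next claim that $\frac18\|\nabla\psi(p)\|\le2\omega$. This is trivial if $\|p\|\le1$. Otherwise, move toward $bu$. The $\ell_1$ term does not increase, and the angle between $p$ and $p-bu$ has cosine at least $(1-\gamma)/(1+\gamma)\ge1/2$. The claim follows.

Let $I=\{j:p_j\ne bu_j\}$. If $I$ is nonempty, move all its coordinates toward $bu$ at speed $|I|^{-1/2}$. The $\ell_1$ term decreases at rate $b\sqrt{|I|}$, so $b\sqrt{|I|}\le3\omega$ and $|I|\le9k/400$.

Outside $I$, a coordinate with $\operatorname{sign}(x_j)\ne u_j$ has $|x_j-p_j|\ge b$. There are at most $\omega^2/(4b^2)\le k/1600$ such coordinates. Therefore $\operatorname{sign}(x)$ differs from $u$ in at most $k/40$ places.

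\emph{Privacy hides $u$.}
Flipping $u_j$ changes $r\le2/\epsilon$ records. By group privacy, the two output laws are $(2,\delta')$-indistinguishable, with $\delta'\le re^2\delta<0.15$. Any guess of $u_j$ is thus wrong with probability at least $(1-\delta')/(1+e^2)>1/10$. It follows that
\[
\Pr[\|\nabla\Psi(\xp)\|>\gamma/20]\ge\tfrac1{10}-\tfrac1{40}.
\]
This also holds for some fixed $u$, which proves the first claim.

\emph{The nonconcave instance.}
By a volume bound, the unit ball of $\R^{d_2}$ contains $1/2$-separated points $y_v$, one for each $v\in\{\pm1\}^k$. Let $\phi$ be a fixed smooth radial bump with values in $[0,1]$, supported within radius $1/5$, with $\phi(0)=1$. Replace $y$ in the loss by
\[
Y(y)=\sum_v\phi(y-y_v)\,v.
\]
The image of the unit ball under $Y$ lies in the cube and contains all its vertices. Hence $\Phi$ is unchanged.

At most one bump is active at any point. Its coefficient $\ip v{b\chi(x)-z}$ is bounded by $K\sqrt\zeta+\zeta$, as are its first two derivatives in $x$. For a sufficiently small absolute $\zeta$, Assumptions~\ref{a1} and~\ref{a3} therefore still hold. \qed

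\subsection{Proof of Theorem~\ref{privacy}}
\begin{lemma}\label{stab}
Let $D$ be regular. Then $\ip{A_{D,c}(w)-A_{D,c}(w')}{w-w'}\ge\|w-w'\|_\star^2$, and the primal part of $w_D(c)$ is $p(c)$. Moreover:
\begin{enumerate}
\item[(i)] Let $A$ be $A_{D,c}$ plus a constant vector, and let $C\subseteq\W$ be nonempty, closed and convex. Then $w=\mathrm{VI}(A,C)$ exists and is unique. If $w'$ solves the variational inequality on $C$ for another operator $A'$, then
\[
\|w-w'\|_\star\le\|A(w')-A'(w')\|/\sqrt\nu.
\]
\item[(ii)] $\|w_D(c)-w_D(c')\|_\star\le2\sqrt\ell\,\|c-c'\|$.
\item[(iii)] For $\ell'\ge\ell$, the minimizers of $\Phi+\ell'\|\cdot-c\|^2$ on two regular neighbors are at distance at most $2G/(n\sqrt{\ell'\nu})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\hat L_D(x,y)+\ell\|x-c\|^2$ is $\ell$-strongly convex in $x$ and $\nu$-strongly concave in $y$. Its saddle operator $A_{D,c}$ is therefore strongly monotone as stated. A continuous strongly monotone variational inequality has a unique solution. On $\W$, that solution is the saddle point, whose primal part is $p(c)$.

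Adding the inequalities that define $w$ and $w'$ gives
\[
\|w'-w\|_\star^2\le\ip{A(w')-A(w)}{w'-w}\le\ip{A(w')-A'(w')}{w'-w}.
\]
Since $\|\cdot\|\le\|\cdot\|_\star/\sqrt\nu$, this proves (i).

For (ii), the two operators differ by $(2\ell(c'-c),0)$. Use the same display with $\|x-x'\|\le\|w-w'\|_\star/\sqrt\ell$.

For (iii), repeat the argument with $\ell'$ in place of $\ell$ in both the operator and the norm. The operators of two neighbors differ by at most $2G/n$.
\end{proof}

Assume $n\epsilon\ge48\kappa\log(n/\delta)$, since otherwise the output is constant. Each record's quotient in the definition of $m$ lies in $[-\ell,\ell]$. Thus $m$ has sensitivity $2\ell/n\le\mu/4$. For $Z\sim\mathrm{Lap}(6\ell/(n\epsilon))$,
\begin{equation}\label{lap}
\Pr[Z\ge\mu/8]=\Pr[Z\le-\mu/8]=\tfrac12e^{-n\epsilon/(48\kappa)}\le\delta/n.
\end{equation}

Fix neighbors $D,D'$. If one is not regular, both have $m<3\mu/4$. By \eqref{lap}, both then return $0$ with probability at least $1-\delta$, which implies the privacy inequality.

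Suppose both are regular. The test and \textsc{WarmStart} each cost $\epsilon/3$. Given the preceding releases, the remaining accesses to the data form five groups of Gaussian mechanisms:
\begin{center}
\begin{tabular}{lll}
Quantity before noise & Maximum number & Sensitivity\\\hline
$w_D(c_0)$ & $1$ & $2G/(n\sqrt\nu)$ in $\|\cdot\|_\star$\\
$V_D(w_t)$ & $\lceil T/q\rceil$ & $2G/n$\\
$V_D(w_t)-V_D(w_{t-1})$ & $T$ & $2h/n$\\
$\tilde w_{t+1}$ & $T$ & $2h/(n\sqrt\nu)$ in $\|\cdot\|_\star$\\
$p_j$ & $J+1$ & $2G/(n\sqrt{\ell_j\nu})$
\end{tabular}
\end{center}
The first and last rows follow from Lemma~\ref{stab}, and the second from the gradient bound.

For the other two, every $w\in C_t$ is within Euclidean distance $5\theta/\sqrt\nu$ of $w_t$. A record's gradients at these two points therefore differ by at most $h$. Since $w_t\in C_{t-1}$, this gives the third row. It also shows that, with $g_t$ fixed, the operators in step 9 for $D$ and $D'$ differ by at most $2h/n$ on $C_t$. Lemma~\ref{stab}(i) gives the fourth row.

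After rescaling coordinates, $N_\star$ is isotropic noise. Each group thus contributes at most $1/(2s^2)$ in Lemma~\ref{gauss}. The total is $\rho=\epsilon^2/(90\log(e/\delta))$, which gives $(\epsilon/3,\delta)$-DP. Basic composition proves the claim for Algorithm~\ref{alg}.

For the selection variant, Lemma~\ref{stab}(iii) bounds the sensitivity of $\nabla\Psi$ on regular neighbors by $2\ell\cdot2G/(n\sqrt{\ell\nu})=4\sqrt{2\kappa}\,G/n$. The same argument then applies. \qed

\subsection{Proof of Theorem~\ref{main}}
Throughout this subsection, $D$ satisfies Assumptions~\ref{a1} and~\ref{a2}.

\begin{lemma}[Tracking]\label{track}
If $c_0$ is a $\Gamma$-start, then with probability at least $1-1/n$ the loop calls \textsc{Polish} at a point $c_t$ with $\|\nabla\Psi(c_t)\|\le5\alpha/4$.
\end{lemma}
\begin{proof}
Note that $\alpha\ge4a$, and hence $T\le\bar T$. Put $Q^2=G^2+3GhT$.

\emph{Step 1: the noise is small.}
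Draw all the noise in advance. By telescoping, $g_t-V_D(w_t)$ is the sum of the gradient noise added since the last multiple of $q$. This sum is Gaussian, with coordinate variance at most
\[
\sigma_1^2+(q-1)\sigma_2^2\le\frac{4s^2}{n^2}\Big(G^2+\frac{GhT}2+2GhT\Big)\le\frac{4s^2Q^2}{n^2}.
\]
The $N_\star$ noises have scale at most $2sQ/(n\sqrt\nu)$, because $G\le Q$ and $h^2T\le2GhT\le Q^2$.

A standard Gaussian in at most $2d$ dimensions has norm above $\sqrt{2d}+r$ with probability at most $e^{-r^2/2}$. Take a union bound over at most $2\bar T+1$ vectors. With probability at least $1-1/n$, every gradient error is at most $2\tau Q$, and every $N_\star$ noise has $\star$-norm at most $2\tau Q/\sqrt\nu$. We work on this event.

Since $T\le16\ell\Gamma/\alpha^2+2$ and $h=\min\{2G,5\sqrt{2\kappa}\,\alpha/8\}$,
\[
Q^2\le13G^2+30\sqrt{2\kappa}\,G\ell\Gamma/\alpha.
\]
The definition of $\alpha$ now gives
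\[
\frac{2048\kappa\tau^2Q^2}{\alpha^2}\le\frac{2048\cdot13}{240^2}+\frac{2048\cdot30\sqrt2}{240^3}<1.
\]
Rearranging,
\begin{equation}\label{budget}
4\tau Q/\sqrt\nu\le\theta.
\end{equation}

\emph{Step 2: the saddle point is tracked.}
We show by induction that $\|w_t-w_D(c_t)\|_\star\le\theta$. For $t=0$, this follows from \eqref{budget} and nonexpansiveness of the projection.

If it holds at $t$, then Lemma~\ref{stab}(ii) gives
\[
\|w_D(c_{t+1})-w_t\|_\star\le2\sqrt\ell\,\eta+\theta=5\theta.
\]
So $w_D(c_{t+1})$ lies in $C_t$ and equals $\mathrm{VI}(A_{D,c_{t+1}},C_t)$. By Lemma~\ref{stab}(i), it is within $2\tau Q/\sqrt\nu$ of $\tilde w_{t+1}$ in $\|\cdot\|_\star$. The noise adds at most the same amount, and projecting onto $C_t$ cannot increase the distance. Inequality \eqref{budget} completes the induction.

In particular, $\|v_t-\nabla\Psi(c_t)\|\le2\sqrt\ell\,\theta=\alpha/4$. If the loop stops at $t$, then $\|\nabla\Psi(c_t)\|\le5\alpha/4$.

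\emph{Step 3: the loop stops.}
Whenever $\|v_t\|>\alpha$, inequality \eqref{descent} gives
\[
\Psi(c_{t+1})\le\Psi(c_t)-\tfrac34\eta\alpha+\ell\eta^2=\Psi(c_t)-\tfrac12\eta\alpha.
\]
If this happened $T$ times, we would have $\Psi(c_T)\le\Phi(c_0)-T\eta\alpha/2$. On the other hand, \eqref{start} and $\|c_T-c_0\|\le T\eta$ imply
\[
\Psi(c_T)\ge\Phi(c_0)-\Gamma-aT\eta+\min_{r\ge0}(\ell r^2-ar)
=\Phi(c_0)-\Gamma-aT\eta-\frac{a^2}{4\ell}.
\]
Since $a\le\alpha/4$, these two bounds force $T\le16\ell\Gamma/\alpha^2+1/4$. This contradicts the choice of $T$.
\end{proof}

\begin{lemma}[Polishing]\label{polish}
For every $u_0$,
\[
\E\|\nabla\Phi(\textsc{Polish}(u_0))\|\le\tfrac65\|\nabla\Psi(u_0)\|+O\Big(\frac{\kappa Gs\sqrt{(J+1)d_1}}n\Big).
\]
\end{lemma}
\begin{proof}
Let $R_j=\|\nabla\Phi(p_j)\|$, so that $R_0=\|\nabla\Psi(u_0)\|$. For $j\ge1$, put $v=p_j-p_{j-1}$. Optimality of $p_j$ gives $\nabla\Phi(p_j)=2\ell_j(\xi_{j-1}-v)$. Convexity of $\Phi+\frac\ell2\|\cdot\|^2$ gives
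\[
\ip{\nabla\Phi(p_j)-\nabla\Phi(p_{j-1})}v\ge-\ell\|v\|^2.
\]
Together, these imply $(2\ell_j-\ell)\|v\|\le R_{j-1}+2\ell_j\|\xi_{j-1}\|$. Hence
\[
R_j\le\big(1-\tfrac124^{-j}\big)^{-1}\big(R_{j-1}+16\ell_{j-1}\|\xi_{j-1}\|\big).
\]
The product of the prefactors over $j\ge1$ is at most $6/5$. By Lemma~\ref{smooth}, the final perturbation adds at most $2\kappa\ell\|\xi_J\|\le2\ell_J\|\xi_J\|$. Therefore
\[
\|\nabla\Phi(u_{J+1})\|\le\tfrac65R_0+20\sum_{j=0}^J\ell_j\|\xi_j\|.
\]
Finally, $\ell_j\E\|\xi_j\|\le(2Gs/n)\sqrt{(J+1)d_1\ell_j/\nu}$. These bounds double with $j$, and $\ell_J/\nu\le8\kappa^2$. Summing them proves the lemma.
\end{proof}

We can now prove the theorem. If the algorithm returns in step 1, its error is at most $G\le48\kappa G\log(n/\delta)/(n\epsilon)$, which is within both claimed bounds.

Otherwise, the test, the warm start and the tracking each fail with probability at most $1/n$, by \eqref{lap} and Lemmas~\ref{warm} and~\ref{track}. These failures contribute at most $3G/n$ to the expectation. Lemma~\ref{polish} then gives
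\[
\E\|\nabla\Phi(\xp)\|\le\tfrac32\alpha+\tilde O\Big(\frac{\kappa G\sqrt{d_1}}{n\epsilon}\Big).
\]
Substituting $\tau=\tilde O(\sqrt d/(n\epsilon))$ and $\Gamma=2G^2/(\ell n^2)+\tilde O(Md_1/(n\epsilon))$ yields
\[
\alpha=\tilde O\Big(\sqrt\kappa\,\frac{G\sqrt d+(G\ell Md_1d)^{1/3}}{n\epsilon}\Big).
\]
This proves the first bound.

For the selection variant, parts (i) and (iii) of Lemma~\ref{warm} give a net point with $\|\nabla\Psi\|\le5G/n$. By Lemma~\ref{em}, the selected point has $\|\nabla\Psi\|=\tilde O(\sqrt\kappa\,Gd_1/(n\epsilon))$ with probability at least $1-1/n$. Lemma~\ref{polish} gives the second bound. \qed

\end{document}
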